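\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{The $L^\infty$ Learnability of Two-Layer Networks:\\ A Spectral Criterion, and Weight Decay without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the Lipschitz activations for which bias-free two-layer networks can be learned under the $L^\infty$ norm from polynomially many noisy Gaussian samples. Let $\Lambda(k)$ be the tail of the Hermite spectrum of the activation from degree $k$ on, with even and odd degrees treated separately. The sample complexity is polynomial in the width, the dimension and the inverse accuracy if and only if $\Lambda(k)$ decays \emph{at most polynomially fast}. This reverses the known situation for reproducing kernel Hilbert spaces, where fast decay is required. The same criterion holds at unlimited width under an $\ell^p$ bound on the outer weights for every $p<1$, whereas for $p=1$ no nonlinear activation is learnable. Weight decay controls only the $\ell^1$ norm. Nevertheless, we prove that every near-minimizer of the weight-decay objective, however wide, is uniformly $\epsilon$-close to a ReLU target with $m$ neurons after $\tilde O(d)\cdot\mathrm{poly}(m/\epsilon)$ samples in dimension $d$. No separation, rank or sign condition is imposed on the target. The proof rests on a dimension-free weighted positivity property of the ReLU kernel.
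\end{abstract}

\section{Introduction}

A small mean squared error says little about a model once its inputs are chosen by an adversary, an optimizer or a shifted distribution. These uses call for a bound at every input, that is, for an $L^\infty$ bound.

Chen, Long and Wu \cite{CLW} studied when such a bound can be learned in a reproducing kernel Hilbert space (RKHS). For the kernel generated by neurons $\sigma(v^\top x)$, their answer has two parts. The spectrum decides learnability: fast decay (smooth $\sigma$) permits polynomial sample complexity, and slow decay (ReLU) rules it out. Moreover, the upper bound is achieved by the standard algorithm, kernel ridge regression.

In this paper we ask both questions for the networks themselves,
\begin{equation}\label{eq:net}
 f(x)=\sum_{j=1}^m a_j\sigma(v_j^\top x),\qquad v_j\in\Sd,
\end{equation}
whose inner weights are now unknown. Which activations allow $L^\infty$ learning? Does the standard method, a wide network fitted with weight decay, achieve it? Neurons may be arbitrarily close and have opposite signs. The parameters then cannot be identified, and cancellations can hide a large value of $f$ in a region that the data never reach.

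{\bf Our contribution.}~
Let $\Lambda_\sigma(k)$ be the spectral tail defined in \eqref{eq:Lambda} below.
\begin{itemize}
\item For every Lipschitz activation, we bound the $L^\infty$ sample complexity from above and from below by powers of $1/\Lambda_\sigma(k)$, with $k$ polynomial in the size of the problem (Theorems \ref{thm:upper} and \ref{thm:lower}). Polynomial learning is possible exactly when $\Lambda_\sigma(k)\ge k^{-O(1)}$. This holds for ReLU and fails for sigmoid, softplus, GELU and SiLU.

\item The criterion is unchanged if the width is unrestricted and $\sum_j|a_j|^p\le1$ for a fixed $p<1$. At $p=1$, which is the Barron ball, polynomial learning fails for every nonlinear activation (Proposition \ref{prop:barron}).

\item For ReLU, weight decay with parameter $\lambda$ learns every target of width $m$ with uniform error $O(m\lambda^{c})$ from $\tilde O(d\lambda^{-8})$ samples, where $c>0$ is an absolute constant (Theorem \ref{thm:wd}). The fitted network may have any width, and the target is arbitrary. By the previous item, this cannot follow from the norm bound that weight decay provides. We show that optimality forces the fitted neurons to gather around $m+1$ axes.
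\end{itemize}

\subsection{Related Work}

Spectral bounds for $L^\infty$ approximation in an RKHS go back to \cite{KWW}. Their statistical counterparts are in \cite{CLW,CLW2}, which build on \cite{WL}. From \cite{CLW} we take the plan of bounding the gap between the $L^\infty$ and $L^2$ norms by a spectral tail.

For networks, several impossibility results are known. Uniform learning is intractable for a single ReLU with an arbitrary bias \cite{DYM}, for ReLU networks with two or more hidden layers \cite{BGV}, and for bias-free two-layer ReLU networks of bounded norm and infinite width \cite{DM}. Positive results at finite width, reviewed in \cite{DM}, go through parameter recovery. They assume separated or well-conditioned neurons \cite{ZSJBD,ZGJ}, or use a number of samples that is exponential in the width. Moment tensors have been used without such assumptions for learning in $L^2$ \cite{CDGKM}. The planar networks with vanishing moments in our lower bound follow an idea of \cite{DKKZ}, where they give statistical query lower bounds. We know of no earlier characterization of the activations that permit $L^\infty$ learning.

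For ReLU, weight decay is equivalent to a total variation penalty on a measure over neurons \cite{NTS,Bach}. The usual way to locate the minimizer of such a problem is to construct a dual certificate. For signed measures this construction requires separated atoms \cite{CF,DP,PKP}. Analyses of regularized teacher--student models likewise assume orthogonal or separated neurons \cite{AS,ZG}. Separation has been removed for positive measures, for instance in \cite{SRR}. Our argument covers arbitrary signs and constructs no certificate. It is a weighted energy estimate in the spirit of Agmon's decay estimates for elliptic equations \cite{Agmon}, and the weight is assembled by the parallel sum of Anderson and Duffin \cite{AD}.

\section{Preliminaries}

\paragraph*{Notations.}
Throughout, $d\ge2$ and $\gamma=N(0,I_d)$. The norm and inner product of $L^2(\gamma)$ are $\|\cdot\|_\gamma$ and $\langle\cdot,\cdot\rangle_\gamma$. The Euclidean norm is $|\cdot|$, and $\|\mu\|$ is the total variation norm of a signed measure. Since Gaussian inputs have length about $\sqrt d$, we put $\|f\|_\infty=\sup_{|x|\le\sqrt d}|f(x)|$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $C$ is an absolute constant that may change from line to line.

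For unit vectors let
\[
 D(v,v')=\sqrt{1-(v^\top v')^2}=\|vv^\top-v'v'^\top\|_{\rm op},\qquad D(v,Z)=\min_{z\in Z}D(v,z).
\]
This is a metric on axes. It satisfies $\min_\pm|v\pm v'|\le\sqrt2D(v,v')$ and $1-|v^\top v'|\ge D(v,v')^2/2$.

\paragraph*{Network classes.}
The activation $\sigma:\RR\to\RR$ is $1$-Lipschitz, is not affine, and satisfies $|\sigma(0)|\le1$. Any non-affine Lipschitz function has this form after multiplication by a constant. Write $\sigma_v(x)=\sigma(v^\top x)$, and $f_\mu=\int\sigma_v\dd\mu(v)$ for a signed measure $\mu$ on $\Sd$. Let $\cN_m$ be the set of networks \eqref{eq:net} with $\sum_j|a_j|\le1$. For $0<p\le1$, let $\cB_p$ be the set of networks of any finite width with $\sum_j|a_j|^p\le1$.

\paragraph*{The Hermite spectrum.}
Let $\hat\sigma_i$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. The neurons generate the dot-product kernel
\[
\langle\sigma_v,\sigma_{v'}\rangle_\gamma=\kappa_\sigma(v^\top v'),\qquad \kappa_\sigma(t)=\sum_{i\ge0}\hat\sigma_i^2t^i .
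\]
Consequently,
\begin{equation}\label{eq:parseval}
 \|f_\mu\|_\gamma^2=\sum_{i\ge0}\hat\sigma_i^2\|M_i\|_F^2,\qquad M_i=\int v^{\otimes i}\dd\mu(v).
\end{equation}
The even and odd parts $\sigma_\pm(t)=(\sigma(t)\pm\sigma(-t))/2$ can each be realized with two neurons, so they must be treated separately. Define
\begin{equation}\label{eq:Lambda}
 \Lambda_\pm(k)=\Big(\sum_{i\ge k,\ (-1)^i=\pm1}\hat\sigma_i^2\Big)^{1/2},\qquad
 \Lambda_\sigma(k)=\min\{\Lambda_\pm(k):\ \sigma_\pm\text{ is not affine}\}.
\end{equation}
This is the Gaussian analogue of the eigenvalue tail in \cite{CLW}, indexed by degree. A non-affine Lipschitz function is not a polynomial, and $\sum_ii\hat\sigma_i^2\le1$. Hence $0<\Lambda_\sigma(k)\le1$ for $k\ge1$.

\subsection{The ReLU Kernel}

For $\sigma=\relu$ we have $\kappa_\sigma(t)=(\kappa(t)+t)/4$, where \cite{CS}
\begin{equation}\label{eq:kappa}
 \kappa(t)=\frac2\pi\Big(\sqrt{1-t^2}+t\arcsin t\Big),\qquad \kappa'(t)=\frac2\pi\arcsin t,\qquad\kappa''(t)=\frac{2}{\pi\sqrt{1-t^2}} .
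\end{equation}
Let $\cH$ be the RKHS of $\kappa(v^\top v')$ on the closed unit ball of $\RR^d$. For a finite signed measure $\rho$ on $\Sd$, put
\[
 K\rho(v)=\int\kappa(v^\top v')\dd\rho(v').
\]
Then $K\rho\in\cH$, and $\langle K\rho,h\rangle_\cH=\int h\dd\rho$ for $h\in\cH$.

On the sphere, $\kappa$ is the kernel of the feature map $v\mapsto|v^\top x|\in L^2(\gamma)$, which is continuously differentiable. So every $h\in\cH$ is $C^1$ on $\Sd$, and its tangential gradient $\nabla h(z)$ is a bounded linear function of $h$. We call $(h(z),\nabla h(z))$ the \emph{jet} of $h$ at $z\in\Sd$.

\section{Main Results}

We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$, where the $x_i\sim\gamma$ and $\xi_i\sim N(0,1)$ are all independent. The upper bounds use only that the noise is centered and $1$-subgaussian. For $\delta\in(0,1/2)$ put
\[
 e_n=\Big(\frac{d\log(2n)+\log(1/\delta)}{n}\Big)^{1/4}.
\]
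For $\epsilon\in(0,1)$, let $N(\cF,d,\epsilon)$ be the least $n$ for which some estimator satisfies $\|\hat f-f\|_\infty\le\epsilon$ with probability at least $9/10$ for every $f\in\cF$. A family of classes is \emph{polynomially learnable} if $N$ is bounded by a fixed polynomial in $d$, $1/\epsilon$ and, in the case of $\cN_m$, the width $m$.

\subsection{Upper Bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\cF=\cN_m$, or $\cF=\cB_p$ with $p<1$. Suppose that $f\in\cF$ and $e_n\le1$. With probability at least $1-\delta$, every $\hat f\in\cF$ that minimizes $\frac1n\sum_i(\hat f(x_i)-y_i)^2$ over $\cF$ to within $e_n^2$ satisfies
\[
 \|\hat f-f\|_\infty\lesssim
 \begin{cases}
 \displaystyle\sqrt d\,\inf_{k\ge2}\Big[\frac1{\sqrt k}+\frac{\sqrt m\,e_n}{\Lambda_\sigma(k)}\Big]&\text{if }\cF=\cN_m,\\[3mm]
 \displaystyle\sqrt d\,\inf_{k\ge2}\Big[\frac1{\sqrt k}+\Big(\frac{e_n}{\Lambda_\sigma(k)}\Big)^{\frac{2-2p}{2-p}}\Big]&\text{if }\cF=\cB_p.
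 \end{cases}
\]
\end{theorem}

The spectral tail appears in the denominator, so a slower decay improves the bound. Only the tail matters, and individual Hermite coefficients may vanish or oscillate.

\subsection{Lower Bounds}

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $c_\sigma,C_\sigma>0$ with the following property. Let $k\ge2$, $d\ge C_\sigma k^4$ and $n\le\Lambda_\sigma(k)^{-2}$. For every estimator there is $f\in\cN_{4k}$ such that $\|\hat f-f\|_\infty>c_\sigma$ with probability at least $1/4$. The same holds for $\cB_p$, with $c_\sigma(4k)^{1-1/p}$ in place of $c_\sigma$.
\end{theorem}

Together, the two theorems determine the sample complexity up to polynomial transformations. With $c'_\sigma>0$ depending only on $\sigma$, all large integers $S$ satisfy
\begin{equation}\label{eq:sandwich}
 \Lambda_\sigma\big(c'_\sigma S^{1/4}\big)^{-2}\ \le\ \sup_{m,\,d,\,1/\epsilon\,\le\, S}N(\cN_m,d,\epsilon)\ \lesssim\ S^{10}\,\Lambda_\sigma\big(CS^3\big)^{-5}.
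\end{equation}

\begin{corollary}[Spectral criterion]\label{cor:iff}
For each $p\in(0,1)$, the following are equivalent.
\begin{itemize}
\item[(a)] The classes $\cN_m$ are polynomially learnable.
\item[(b)] The class $\cB_p$ is polynomially learnable.
\item[(c)] There is $A<\infty$ such that $\Lambda_\sigma(k)\ge k^{-A}$ for all $k\ge2$.
\end{itemize}
\end{corollary}

The restriction $p<1$ is necessary. For ReLU on the sphere this was shown in \cite{DM}.

\begin{proposition}\label{prop:barron}
The class $\cB_1$ is not polynomially learnable for any non-affine Lipschitz activation.
\end{proposition}

\paragraph*{Examples.}
For ReLU, leaky ReLU and the absolute value, the odd part is linear. By \eqref{eq:kappa}, $\hat\sigma_i^2$ is of order $i^{-5/2}$ for even $i$. So $\Lambda_\sigma(k)$ is of order $k^{-3/4}$, and (c) holds.

Suppose instead that $\sigma$ has bounded derivatives of every order $l\ge1$. Then
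\[
 \Lambda_\sigma(k)^2\le\frac{\sup|\sigma^{(l)}|^2}{k(k-1)\cdots(k-l+1)}\qquad(k\ge l),
\]
and (c) fails. This covers sigmoid, tanh, softplus, GELU and SiLU.

\paragraph*{Comparison with \cite{CLW}.}
In \cite{CLW} the inputs are uniform on the unit sphere, so typical preactivations have size $d^{-1/2}$, while ours have size one. The reversal between smooth and nonsmooth activations occurs in their normalization too. For ReLU, homogeneity gives $\|f\|_\gamma^2=d\|f\|^2_{L^2(\Sd)}$, so Proposition \ref{prop:gap} below carries over. For a smooth non-polynomial $\sigma$ on $[-1,1]$, networks of width $2k$ need $\Omega_{k,\sigma}(d^k)$ samples at an accuracy independent of $d$; see Appendix \ref{app:lower}.

\subsection{Weight Decay}

Theorem \ref{thm:upper} uses a hard constraint on the width or a nonconvex constraint on the weights. In practice one takes a wide network $f_\theta(x)=\sum_{j=1}^Ma_j\relu(u_j^\top x)$, with unconstrained $a_j\in\RR$ and $u_j\in\RR^d$, and minimizes
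\[
 \cL_\lambda(\theta)=\frac1{2n}\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2+\frac\lambda2\sum_{j=1}^M\big(a_j^2+|u_j|^2\big).
\]
Let $\cL_\lambda^*$ be the infimum over all widths and parameters. By Carath\'eodory's theorem it equals the minimum at any fixed width $M\ge n+1$.

\begin{theorem}[Weight decay generalizes uniformly]\label{thm:wd}
There are absolute constants $c,\lambda_0>0$ such that the following holds. Let $\sigma=\relu$, let $f\in\cN_m$ be arbitrary, and let $\sqrt{e_n}\le\lambda\le\lambda_0$. With probability at least $1-\delta$, every $\theta$, of any width, with $\cL_\lambda(\theta)\le\cL_\lambda^*+\lambda^4$ satisfies
\[
 |f_\theta(x)-f(x)|\lesssim m\lambda^{c}\,|x|\qquad\text{for all }x\in\RR^d.
\]
\end{theorem}

Taking $\lambda=(\epsilon/Cm)^{1/c}$, we obtain the error $\epsilon|x|$ on all of $\RR^d$ from $d\log d\cdot\mathrm{poly}(m/\epsilon)$ samples. The dependence on $d$ is optimal up to the logarithm, since linear targets already require order $d$ samples. By Proposition \ref{prop:barron}, the dependence on $m$ cannot be removed. The exponent $c$ given by the proof is small, and we have not optimized it. The theorem concerns near-minimizers and makes no claim about the time needed to find one.

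\section{Proof Sketch}

The proofs have three ingredients:
\begin{itemize}
\item A single moment tensor of high order controls a narrow network at every input.
\item The ReLU kernel stays positive when it is tested against a weight that vanishes on $m$ given axes.
\item This positivity and the optimality conditions force the fitted network to be nearly narrow.
\end{itemize}

\paragraph*{Relating the $L^\infty$-$L^2$ gap to the spectral tail.}
By \eqref{eq:parseval}, some moment tensor of order at least $k$ has norm at most $\|f\|_\gamma/\Lambda_\sigma(k)$. Flattened into a matrix, it has rank at most $m$, so its nuclear norm is small as well. A Bernstein polynomial approximation of $f(x)$ is the trace of this matrix against an operator of small norm. This gives the following inequality.

\begin{proposition}\label{prop:gap}
Let $f=\sum_ja_j\sigma_{v_j}$ have any finite width, with the neurons in any order. For all $R\ge1$, $k\ge2$ and $m\ge1$,
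\[
 \frac1R\sup_{|x|\le R}|f(x)|\lesssim\frac{\sum_j|a_j|}{\sqrt k}+\frac{\sqrt m\,\|f\|_\gamma}{\Lambda_\sigma(k)}+\sum_{j>m}|a_j| .
\]
\end{proposition}

Proposition \ref{prop:gap} and Theorem \ref{thm:upper} are proved in Appendix \ref{app:upper}. Conversely, $4k$ neurons in a plane can cancel all moments of order below $k$ while keeping a value of constant size. This gives Theorem \ref{thm:lower}; see Appendix \ref{app:lower}.

\paragraph*{Weighted positivity of the ReLU kernel.}
Positive definiteness says that $\int K\rho\dd\rho\ge0$. Inserting a nonnegative weight into this integral generally destroys the inequality. For one weight it survives, provided that the jets of $K\rho$ vanish where the weight does.

\begin{proposition}\label{prop:pos}
There is an absolute constant $\alpha\in(0,1/8]$ with the following property. For a finite nonempty set $Z\subset\Sd$, put
\[
 w_Z(v)=\Big(\sum_{z\in Z}D(v,z)^{-2\alpha}\Big)^{-1},
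\]
with $w_Z=0$ on $\pm Z$. If $\rho$ is a finite signed measure on $\Sd$ and $K\rho$ has zero jet at every point of $Z$, then
\[
 \int w_Z\,K\rho\dd\rho\ge0 .
\]
\end{proposition}

For a single axis, the claim reduces to an inequality for weighted shifts. Operators with a positive quadratic form, symmetric or not, are closed under sums and inverses. This takes us from one axis to many with no loss in $\alpha$, whatever their configuration. The number of axes enters only through
\begin{equation}\label{eq:w}
 |Z|^{-1}D(v,Z)^{2\alpha}\le w_Z(v)\le D(v,Z)^{2\alpha}.
\end{equation}
The proof is in Appendix \ref{app:pos}.

\paragraph*{Relating optimality to the location of the neurons.}
Let $f_\mu$ be the target and $f_\nu$ the fitted network. At a minimizer, the correlation of the residual with each fitted neuron is about $\lambda$ and has the sign of that neuron. Apart from the linear part of ReLU, neurons far from the target therefore contribute a negative amount to $\int w_ZK(\mu-\nu)\dd(\mu-\nu)$. Proposition \ref{prop:pos} limits their total weight, once the jets are removed by a local correction.

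\begin{proposition}\label{prop:loc}
Let $\sigma=\relu$. Let $\mu$ be supported on a set $V\subset\Sd$ with $1\le|V|\le m$, and let $\|\mu\|\le1$ and $\|\nu\|\le2$. Put $g(v)=\langle f_\mu-f_\nu,\sigma_v\rangle_\gamma$. Suppose that
\begin{equation}\label{eq:kkt}
 \sup_{\Sd}|g|\le\ell,\qquad\int g\dd\nu\ge\ell(\|\nu\|-\eta),
\end{equation}
where $\eta\ge0$ and $\ell>0$ is at most a small absolute constant. Then there is $z_0\in\Sd$ such that
\[
 \int D\big(v,V\cup\{z_0\}\big)^3\dd|\nu|(v)\lesssim m^4\ell^{2\alpha/3}+m\eta .
\]
\end{proposition}

The extra axis $z_0$ comes from the linear part of ReLU, which may be cheaper to represent along a new direction. The proof is in Appendix \ref{app:loc}. Moving each fitted neuron to its nearest axis gives a network of width $O(m)$, to which Proposition \ref{prop:gap} applies. This proves Theorem \ref{thm:wd}; see Appendix \ref{app:wd}.

\section{Conclusion}

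The spectral tail governs $L^\infty$ learning for kernels and for finite networks, in opposite directions. A heavy tail gives an RKHS room to hide a spike. In a narrow network it makes the high moments of the neurons visible, and these moments determine the function everywhere. For ReLU, weight decay benefits from this even though the norm ball that it searches is not learnable. The optimal exponent in Theorem \ref{thm:wd} remains open, as does its extension to other activations satisfying the criterion and to non-Gaussian inputs.

\appendix

\section{Proofs of Proposition \ref{prop:gap} and Theorem \ref{thm:upper}}\label{app:upper}

\paragraph*{Proof of Proposition \ref{prop:gap}.}
The functions $f_\pm=\sum_ja_j\sigma_\pm(v_j^\top\cdot)$ are the even and odd parts of $f$, so $\|f_\pm\|_\gamma\le\|f\|_\gamma$. We bound each of them. If $\sigma_\pm$ is affine, then $f_\pm$ is constant or linear. In that case $|f_\pm(x)|\le R\|f\|_\gamma$, which suffices because $\Lambda_\sigma(k)\le1$.

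Suppose that $\sigma_\pm$ is not affine. Let $\iota=0$ in the even case and $\iota=1$ in the odd case. By \eqref{eq:parseval}, there is an index $i=2l+\iota\ge k$ with $\|M_i\|_F\le\|f\|_\gamma/\Lambda_\sigma(k)$. Note that $l\ge k/3$. Write $x=ru$ with $|u|=1$ and $0\le r\le R$, put $t_j=v_j^\top u$, and define an operator on $(\RR^d)^{\otimes l}$ by
\[
 A=\sum_ja_jt_j^\iota\,v_j^{\otimes l}\big(v_j^{\otimes l}\big)^\top .
\]
It is a flattening of $M_i$, with one index contracted against $u$ when $\iota=1$. Hence $\|A\|_F\le\|M_i\|_F$.

The $m$ largest singular values of $A$ sum to at most $\sqrt m\|A\|_F$. The others sum to the nuclear-norm distance from $A$ to the matrices of rank at most $m$, which is at most $\sum_{j>m}|a_j|$. Thus the nuclear norm satisfies
\begin{equation}\label{eq:nuc}
 \|A\|_*\le\frac{\sqrt m\|f\|_\gamma}{\Lambda_\sigma(k)}+\sum_{j>m}|a_j| .
\end{equation}

Split $\RR^d=\RR u\oplus u^\perp$. For $0\le h\le l$, let $\Pi_h$ be the orthogonal projection onto the sum of those tensor products in which exactly $h$ factors are $\RR u$. These projections are mutually orthogonal, and
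\[
 \big|\Pi_hv_j^{\otimes l}\big|^2=\binom lht_j^{2h}(1-t_j^2)^{l-h}.
\]
Let $\psi(t)=\sigma_\pm(rt)$ and $\varphi(t)=\psi(t)/t^\iota$, with $\varphi(0)=0$ when $\iota=1$. Then $|\varphi|\le2R$ on $[0,1]$. The operator $B=\sum_h\varphi(\sqrt{h/l})\Pi_h$ therefore has norm at most $2R$, and
\[
 \mathrm{tr}(AB)=\sum_ja_jt_j^\iota\,\EE\varphi(T_j),\qquad T_j\ge0,\quad lT_j^2\sim\mathrm{Bin}(l,t_j^2).
\]

We have $\EE\big|T_j-|t_j|\big|\le\EE|T_j^2-t_j^2|/|t_j|\le l^{-1/2}$ if $t_j\ne0$, and $T_j=0$ if $t_j=0$. Moreover, for $t,T\in[0,1]$,
\[
 |t^\iota\varphi(T)-\psi(t)|\le|t^\iota-T^\iota|\,|\varphi(T)|+|\psi(T)-\psi(t)|\le3R|T-t| .
\]
By the parity of $\psi$, it follows that $|f_\pm(x)-\mathrm{tr}(AB)|\le3Rl^{-1/2}\sum_j|a_j|$. Finally, $|\mathrm{tr}(AB)|\le2R\|A\|_*$, and \eqref{eq:nuc} applies. \qed

\medskip
For a measure $\rho$, let $Q_n(\rho)=\frac1{2n}\sum_if_\rho(x_i)^2-\frac1n\sum_i\xi_if_\rho(x_i)$. When the target is $f_\mu$, the loss $\frac1{2n}\sum_i(f_\nu(x_i)-y_i)^2$ equals $Q_n(\nu-\mu)$ plus a term that does not depend on $\nu$.

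\begin{lemma}\label{lem:unif}
Let $e_n\le1$. With probability at least $1-\delta$, we have $\big|Q_n(\rho)-\frac12\|f_\rho\|_\gamma^2\big|\lesssim e_n^2$ for all $\|\rho\|\le4$.
\end{lemma}

\begin{proof}
By integration against $\rho$, it suffices to bound
\[
 \frac1n\sum_i\sigma_v(x_i)\sigma_{v'}(x_i)-\langle\sigma_v,\sigma_{v'}\rangle_\gamma
 \qquad\text{and}\qquad\frac1n\sum_i\xi_i\sigma_v(x_i)
\]
uniformly in $v,v'\in\Sd$. The summands are subexponential with absolute constants. Bernstein's inequality \cite[Section 2.8]{Ver} and a union bound give the estimate $Ce_n^2$ on a $(1/n)$-net of size at most $(3n)^d$, with probability at least $1-\delta/2$.

Since $e_n\le1$, with probability at least $1-\delta/2$ we also have $\|\frac1n\sum_ix_ix_i^\top\|_{\rm op}\lesssim1$ and $\frac1n\sum_i\xi_i^2\lesssim1$ \cite[Theorem 4.4.5]{Ver}. By Cauchy--Schwarz, both expressions are then $C$-Lipschitz in $v$ and $v'$. Passing from the net to the sphere costs $C/n\lesssim e_n^2$.
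\end{proof}

\paragraph*{Proof of Theorem \ref{thm:upper}.}
Comparing the losses of $\hat f$ and $f$, Lemma \ref{lem:unif} gives $\|\hat f-f\|_\gamma\lesssim e_n$. For $\cN_m$, apply Proposition \ref{prop:gap} with $R=\sqrt d$ to $\hat f-f$, which has width $2m$.

For a network in $\cB_p$ with $|a_1|\ge|a_2|\ge\cdots$, we have $\sum_{j>m}|a_j|\le|a_m|^{1-p}\le m^{1-1/p}$. In $\hat f-f$, list the $m$ largest neurons of each network first. With $b=e_n/\Lambda_\sigma(k)$, Proposition \ref{prop:gap} gives
\[
 \|\hat f-f\|_\infty\lesssim\sqrt d\,\big(k^{-1/2}+\sqrt m\,b+m^{1-1/p}\big).
\]
If $b\le1$, choose $m=\lceil b^{-2p/(2-p)}\rceil$. If $b>1$, use $\|\hat f-f\|_\infty\lesssim\sqrt d$. \qed

\section{Proofs of the Lower Bounds and of Corollary \ref{cor:iff}}\label{app:lower}

We use Le Cam's two-point argument. The Kullback--Leibler divergence between the samples under the targets $f$ and $0$ is $n\|f\|_\gamma^2/2$. If $n\|f\|_\gamma^2\le1$, their total variation distance is at most $1/2$ by Pinsker's inequality. Every estimator then has error at least $\|f\|_\infty/2$ with probability at least $1/4$ under one of the two targets.

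\paragraph*{Proof of Theorem \ref{thm:lower}.}
Let $\psi\in\{\sigma_+,\sigma_-\}$ be a non-affine part that attains the minimum in \eqref{eq:Lambda}. Put $R=\sqrt d$ and $F(\theta)=\psi(R\sin\theta)$. Let $G$ be a best uniform approximation of $F$ by trigonometric polynomials of degree less than $k$, and let $E=\sup|F-G|$.

We first bound $E$ from below. Since $\psi$ is continuous and not affine, there are $t$ and $h$, depending only on $\psi$, such that
\[
 c_0:=|\psi(t+h)-2\psi(t)+\psi(t-h)|>0 .
\]
Take second differences at the angles $(t-h)/R$, $t/R$ and $(t+h)/R$. That of $F$ has absolute value $c_0+O_\sigma(R^{-2})$. We have $\sup|G|\le2\sup|F|\le4R$, so Bernstein's inequality for trigonometric polynomials gives $|G''|\le4k^2R$. The second difference of $G$ is thus at most $4k^2h^2/R$. For $d\ge C_\sigma k^4$, that of $F-G$ is at least $c_0/2$ in absolute value. Hence $E\ge c_0/8$.

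The approximating space has dimension $2k-1$. By the dual characterization of best uniform approximation \cite[Chapter 3]{DL}, there is a signed measure $\nu$ with at most $2k$ atoms and $\|\nu\|=1$ that annihilates this space and satisfies $\int F\dd\nu=E$. Put $v_\theta=(\sin\theta,\cos\theta,0,\dots,0)$ and
\[
 f(x)=\int\psi(v_\theta^\top x)\dd\nu(\theta).
\]
Then $f\in\cN_{4k}$ and $f(R,0,\dots,0)=E$. The tensors $\int v_\theta^{\otimes i}\dd\nu$ vanish for $i<k$ and have norm at most one for every $i$. By \eqref{eq:parseval} applied to $\psi$, we get $\|f\|_\gamma\le\Lambda_\sigma(k)$.

The two-point argument proves the first claim. By H\"older's inequality $(4k)^{1-1/p}f\in\cB_p$, which proves the second. \qed

\paragraph*{The normalization of \cite{CLW}.}
Let $\sigma\in C^\infty[-1,1]$ be non-polynomial, and construct $\nu$ and $f$ as above with $\psi=\sigma$ and $R=1$. Then $f$ has width $2k$. The number $E$ does not depend on $d$, and it is positive because $F$ is not a trigonometric polynomial. The measure $\nu$ removes the Taylor polynomial of $\sigma$ of degree $k-1$, so
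\[
 |f(x)|\le C_{k,\sigma}\int|v_\theta^\top x|^k\dd|\nu|(\theta).
\]
Hence $\|f\|_{L^2(\Sd)}^2=O_{k,\sigma}(d^{-k})$, and accuracy $E/3$ requires $\Omega_{k,\sigma}(d^k)$ samples.

\paragraph*{Proof of \eqref{eq:sandwich} and Corollary \ref{cor:iff}.}
Take $\delta=1/10$ and $k=\lceil Cd/\epsilon^2\rceil$ in Theorem \ref{thm:upper}. For $\cN_m$, the error is at most $\epsilon$ once
\[
 \frac n{\log(2n)}\ge Cm^2d^3\epsilon^{-4}\Lambda_\sigma(k)^{-4}.
\]
This gives the upper bound in \eqref{eq:sandwich}. For $\cB_p$, it similarly suffices that $n$ exceed a polynomial in $d$, $1/\epsilon$ and $1/\Lambda_\sigma(k)$ whose degree depends on $p$. So (c) implies (a) and (b).

Theorem \ref{thm:lower} with $m=d=S$ and $k=\lfloor(S/C_\sigma)^{1/4}\rfloor$ gives the lower bound in \eqref{eq:sandwich}. With $d=\lceil C_\sigma k^4\rceil$, it shows that either (a) or (b) bounds $\Lambda_\sigma(k)^{-2}$ by a polynomial in $k$. This is (c). \qed

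\paragraph*{Proof of Proposition \ref{prop:barron}.}
Fix $k$. Since $\sigma$ is not a polynomial, one of its divided differences of order $k$ is nonzero. So there are points $t_0,\dots,t_k$ and coefficients with $\sum_j|c_j|=1$ that annihilate polynomials of degree less than $k$ and satisfy $E_k:=\sum_jc_j\sigma(t_j)>0$. Let $d$ be so large that $\tau_j=t_j/\sqrt d\in[-1/2,1/2]$ for all $j$. For a unit vector $u$ with $u_1=0$, put
\[
 f_u(x)=\sum_jc_j\,\sigma\Big(\tau_jx_1+\sqrt{1-\tau_j^2}\;u^\top x\Big).
\]
Then $f_u(\sqrt d,0,\dots,0)=E_k$ for every $u$. For independent uniformly distributed $u,u'$,
\[
 \|\EE f_u\|_\gamma^2=\EE\sum_{j,l}c_jc_l\,\kappa_\sigma\Big(\tau_j\tau_l+\sqrt{1-\tau_j^2}\sqrt{1-\tau_l^2}\;u^\top u'\Big).
\]
The event $|u^\top u'|>1/2$ has probability at most $2e^{-(d-1)/8}$. Outside it, the argument of $\kappa_\sigma$ stays in $[-3/4,3/4]$, where $\kappa_\sigma$ is smooth. Taylor expansion in $\tau_j$ then bounds the sum by $O_{k,\sigma}(d^{-k/2})$.

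An average of sufficiently many independent copies of $f_u$ therefore gives $f\in\cB_1$ with $\|f\|_\infty\ge E_k$ and $\|f\|_\gamma^2=O_{k,\sigma}(d^{-k/2})$. So the fixed accuracy $E_k/3$ requires $\Omega_{k,\sigma}(d^{k/2})$ samples. Since $k$ is arbitrary, no polynomial bound holds. \qed

\section{Proof of Proposition \ref{prop:pos}}\label{app:pos}

\subsection{An Inequality for Sequences}

For $0<\alpha\le1/8$ write $(1-y)^\alpha=1-\sum_{l\ge1}\pi_ly^l$. The coefficients are positive and sum to one, and
\[
 P_n:=\sum_{l\ge n}\pi_l=\prod_{i=1}^{n-1}\Big(1-\frac\alpha i\Big),\qquad\pi_n=\frac\alpha nP_n,\qquad\pi_n-\pi_{n+1}=\frac{1+\alpha}{n+1}\pi_n .
\]
Hence, with constants independent of $\alpha$,
\begin{equation}\label{eq:pi}
 P_n\asymp n^{-\alpha},\qquad\pi_n\asymp\alpha n^{-1-\alpha},\qquad0\le\pi_n-\pi_{n+1}\lesssim\alpha n^{-2-\alpha}.
\end{equation}
Multiplying $\sum_{n\ge1}q_ny^{n-1}$ by $(1-y)^\alpha$ acts on the coefficients by
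\[
 (Tq)_N=q_N-\sum_{n<N}\pi_{N-n}q_n .
\]
In this appendix $n$ and $N$ are only summation indices.

\begin{lemma}\label{lem:seq}
Let $\beta\in\{\frac12,\frac32,\frac52\}$. Let the weights $\omega_n$, $n\ge1$, satisfy $\omega_n\asymp n^\beta$ and $|\log(\omega_{n+1}/\omega_n)|\lesssim1/n$. Suppose that $\sum_n\omega_nq_n^2<\infty$ and, if $\beta>1$, that $\sum_nq_n=0$. If $\alpha$ is at most a small absolute constant, then
\[
 \sum_n\omega_n(Tq)_n^2\lesssim\sum_n\omega_nq_n^2\qquad\text{and}\qquad\sum_n\omega_nq_n(Tq)_n\ge0 .
\]
\end{lemma}

\begin{proof}
Put $x_n=\sqrt{\omega_n}q_n$ and $R_{Nn}=\sqrt{\omega_N/\omega_n}$. Let $\chi=1$ if $\beta>1$, and $\chi=0$ otherwise. When $\chi=1$, the series $\sum_nR_{Nn}x_n=\sqrt{\omega_N}\sum_nq_n$ converges absolutely to zero. Therefore
\begin{equation}\label{eq:split}
 \sqrt{\omega_N}(Tq)_N=\Big(x_N-\sum_{n<N}\pi_{N-n}x_n\Big)-\sum_{n\ge1}E_{Nn}x_n,
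\end{equation}
where
\[
 E_{Nn}=\pi_{N-n}(R_{Nn}-1)\mathbf 1_{n<N}-\chi\,\pi_NR_{Nn}.
\]
The bracket in \eqref{eq:split} defines an operator of norm at most $2$ on $\ell^2$. Using $x_nx_N\le(x_n^2+x_N^2)/2$, its quadratic form is at least
\begin{equation}\label{eq:main}
 \sum_Nx_N^2\Big(1-\frac12-\frac{1-P_N}2\Big)=\frac12\sum_NP_Nx_N^2\gtrsim\sum_NN^{-\alpha}x_N^2 .
\end{equation}

We now estimate $E$ by \eqref{eq:pi}, in three ranges.
\begin{itemize}
\item Let $n<N/2$. If $\chi=0$, then $|E_{Nn}|\lesssim\alpha N^{-1-\alpha}(N/n)^{1/4}$. If $\chi=1$, we obtain the same bound from
\[
 |E_{Nn}|\le(\pi_{N-n}-\pi_N)R_{Nn}+\pi_{N-n}\lesssim\alpha N^{-1-\alpha}\big[(N/n)^{\beta/2-1}+1\big].
\]
\item Let $N/2\le n\le2N$. Then $|R_{Nn}-1|\lesssim|N-n|/N$, so
\[
|E_{Nn}|\lesssim\alpha N^{-1-\alpha}\Big(\frac N{1+|N-n|}\Big)^{\alpha}.
\]
\item Let $n>2N$. Then $|E_{Nn}|=\chi\pi_NR_{Nn}\lesssim\alpha N^{-1-\alpha}(N/n)^{3/4}$.
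\end{itemize}
Since $\alpha\le1/8$, these bounds give $|E_{Nn}|\lesssim\alpha(Nn)^{-\alpha/2}G_{Nn}$, where
\[
 G_{Nn}=\begin{cases}N^{-3/4}n^{-1/4},&n<N/2,\\ N^{-7/8}(1+|N-n|)^{-1/8},&N/2\le n\le2N,\\ N^{-3/8}n^{-5/8},&n>2N.\end{cases}
\]
Summing over each range gives $\sum_nG_{Nn}n^{-1/2}\lesssim N^{-1/2}$ and $\sum_NG_{Nn}N^{-1/2}\lesssim n^{-1/2}$. By Schur's test, $G$ is bounded on $\ell^2$. So $E$ is bounded, which proves the first claim. Moreover,
\[
 \Big|\sum_{N,n}E_{Nn}x_Nx_n\Big|\lesssim\alpha\sum_nn^{-\alpha}x_n^2 .
\]
For small $\alpha$ this is dominated by \eqref{eq:main}, which proves the second claim.
\end{proof}

\subsection{One Axis}

For $z\in\Sd$, let $\cH_z\subset\cH$ be the closed subspace of functions with zero jet at $z$. Put $w_z(v)=(1-(z^\top v)^2)^\alpha$ on the closed unit ball.

\begin{lemma}\label{lem:one}
For a suitable absolute constant $\alpha\in(0,1/8]$, multiplication by $w_z$ is a bounded operator on $\cH_z$, and $\langle h,w_zh\rangle_\cH\ge0$ for all $h\in\cH_z$.
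\end{lemma}

\begin{proof}
By rotation we may take $z=(1,0,\dots,0)$. Write $v=(t,u)$ with $u\in\RR^{d-1}$. Summing over multi-indices $I$,
\[
 \kappa(tt'+u^\top u')=\sum_I\frac{u^Iu'^I}{I!}\,\kappa^{(|I|)}(tt').
\]
For $j\ge0$ let $\iota(j)\in\{0,1\}$ be its parity, and write $\kappa^{(j)}(t)=\sum_{n\ge1}t^{2(n-1)+\iota(j)}/\omega^{(j)}_n$. All the $\omega_n^{(j)}$ are positive and finite. The expansion of the kernel shows that $\cH$ consists of the series
\[
 h(t,u)=\sum_Iu^It^{\iota(|I|)}\sum_{n\ge1}q_{I,n}t^{2(n-1)},\qquad\|h\|_\cH^2=\sum_II!\sum_n\omega_n^{(|I|)}q_{I,n}^2<\infty .
\]
Multiplication by $w_z=(1-t^2)^\alpha$ applies $T$ to each sequence $q_I$ separately.

The components of the jet of $h$ at $z$ are the sums $\sum_nq_{I,n}$ with $|I|\le1$. This is clear for polynomials. It extends to $\cH$ by density, because these sums are bounded functionals: $\kappa(1)$ and $\kappa'(1)$ are finite. So for $h\in\cH_z$, they all vanish.

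Let $b_n=4^{-n}\binom{2n}n\asymp(n+1)^{-1/2}$. By \eqref{eq:kappa}, for $n\ge0$,
\[
 \omega_{n+1}^{(0)}=\frac{\pi(2n-1)^2}{2b_n},\qquad\omega_{n+1}^{(1)}=\frac{\pi(2n+1)}{2b_n},\qquad\omega_{n+1}^{(2)}=\frac\pi{2b_n}.
\]
Thus Lemma \ref{lem:seq} applies to every $I$ with $|I|\le2$, with $\beta=5/2-|I|$. We fix $\alpha$ accordingly.

The nonzero Taylor coefficients of $\kappa'''(t)=\frac2\pi t(1-t^2)^{-3/2}$ increase with the degree, and differentiation preserves this property. So $\omega_n^{(j)}$ decreases in $n$ for every $j\ge3$. The forward shift $U$ is then a contraction on the weighted sequence space. Hence $T=\mathrm{Id}-\sum_l\pi_lU^l$ has norm at most $2$ and a nonnegative quadratic form.

Summing over $I$, the sequences $Tq_I$ define an element of $\cH$ whose norm is $O(\|h\|_\cH)$ and whose inner product with $h$ is nonnegative. This element equals $w_zh$ in the open ball, and by continuity on the closed ball. Its jet at $z$ vanishes because $|w_zh|\le|h|$.
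\end{proof}

\subsection{Many Axes}

Let $\cH_Z=\bigcap_{z\in Z}\cH_z$. For $z\in Z$ and $h\in\cH_Z$, we have $w_zh\in\cH$ and $|w_zh|\le|h|$. So $\cH_Z$ is invariant under multiplication by each $w_z$.

Call a positive function $\phi$ on the closed ball \emph{coercive} if multiplication by $\phi$ is a bounded operator $A$ on $\cH_Z$ and $\langle h,Ah\rangle_\cH\ge a\|h\|_\cH^2$ for some $a>0$. A sum of coercive functions is coercive. So is the reciprocal of a coercive function. Indeed, $A$ is invertible by the Lax--Milgram theorem, its inverse must be multiplication by $1/\phi$, and
\[
 \langle h,A^{-1}h\rangle_\cH\ge a\|A^{-1}h\|_\cH^2\ge a\|A\|^{-2}\|h\|_\cH^2 .
\]

By Lemma \ref{lem:one}, $w_z+\tau$ is coercive for each $\tau>0$. Hence so is
\[
 \phi_\tau=\Big(\sum_{z\in Z}(w_z+\tau)^{-1}\Big)^{-1}.
\]
If $K\rho\in\cH_Z$, it follows that
\[
 \int\phi_\tau\,K\rho\dd\rho=\langle K\rho,\phi_\tau K\rho\rangle_\cH\ge0 .
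\]
As $\tau\downarrow0$, $\phi_\tau$ decreases to $w_Z$ on the sphere. Dominated convergence proves Proposition \ref{prop:pos}. \qed

\section{Proof of Proposition \ref{prop:loc}}\label{app:loc}

\subsection{Removing the Jets}

Let $z_\theta=z\cos\theta+u\sin\theta$ be a great circle, with $z\perp u$ unit vectors. For $v\in\Sd$, the function $t(\theta)=v^\top z_\theta$ satisfies $t''=-t$ and $|t'|\le D$, where $D=D(v,z_\theta)$. By \eqref{eq:kappa}, $|\kappa'|\le1$ and $|\kappa^{(i)}(t)|\lesssim D^{3-2i}$ for $i=2,3,4$. The chain rule gives
\begin{equation}\label{eq:der}
 \Big|\frac{\mathrm d^3}{\mathrm d\theta^3}\kappa(v^\top z_\theta)\Big|\lesssim1,\qquad
 \Big|\frac{\mathrm d^4}{\mathrm d\theta^4}\kappa(v^\top z_\theta)\Big|\lesssim\frac1{D(v,z_\theta)} .
\end{equation}
When $v$ lies on the circle, the first bound means that the second derivative is Lipschitz; this follows by taking a limit in $v$. A central difference along a great circle now yields, for every finite measure $\rho$ and $0<h\le1$,
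\begin{equation}\label{eq:interp}
 |\nabla K\rho(v)|\lesssim\frac1h\sup_{D(v',v)\le h}|K\rho(v')|+h^2\|\rho\| .
\end{equation}

Given $s>0$, define the \emph{size} of a jet $(a,b)$ to be $|a|/s^3+|b|/s^2$.

\begin{lemma}\label{lem:jets}
There are absolute constants $s_0>0$ and $C_0\ge6$ such that the following holds. Let $s\le s_0$ and $r=C_0m^{3/2}s$. Let $Z\subset\Sd$ consist of at most $m$ points at mutual $D$-distance at least $r$, and prescribe a jet of size at most one at each of them. Then there is a signed measure $\zeta$, supported in $\{D(\cdot,Z)\le3s\}$, such that $K\zeta$ has the prescribed jets and
\[
 \|\zeta\|\lesssim m,\qquad|K\zeta(v)|\lesssim ms^3\min\Big(1,\frac s{D(v,Z)}\Big)\quad(v\in\Sd).
\]
\end{lemma}

\begin{proof}
First consider a single point $z$, and let $u$ be a unit tangent vector parallel to the prescribed gradient. Write $[l]$ for the Dirac mass at $z_{ls}$, and put
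\begin{align*}
 \zeta_0&=6[0]-4\big([1]+[-1]\big)+\big([2]+[-2]\big),\\
 \zeta_1&=5\big([1]-[-1]\big)-4\big([2]-[-2]\big)+\big([3]-[-3]\big).
\end{align*}
Both measures annihilate cubic polynomials in $\theta$. For small $\theta$, the jet of $v\mapsto\kappa(v^\top z_\theta)$ at $z$ consists of
\[
 \kappa(\cos\theta)=\cos\theta+\frac2{3\pi}|\theta|^3+O(|\theta|^5),\qquad
 \kappa'(\cos\theta)\sin\theta\;u=\Big(1-\frac2\pi|\theta|\Big)\sin\theta\;u .
\]
The first entry is even in $\theta$ and the second is odd. So the jets of $K\zeta_0$ and $K\zeta_1$ at $z$ are
\[
 \Big(\frac{16}{3\pi}s^3+O(s^4),\ 0\Big)\qquad\text{and}\qquad\Big(0,\ \Big(\frac8\pi s^2+O(s^4)\Big)u\Big).
\]
For $s\le s_0$, a linear combination $\zeta_z$ with $\|\zeta_z\|\lesssim1$ therefore produces the prescribed jet at $z$.

Taylor's theorem and \eqref{eq:der} give
\[
 |K\zeta_z(v)|\lesssim s^3\min\big(1,s/D(v,z)\big).
\]
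Here we use the fourth derivative when $D(v,z)\ge6s$, and the third otherwise. At any other point of $Z$, this bound and \eqref{eq:interp} with $h=s(s/r)^{1/3}$ show that the jet of $K\zeta_z$ has size $O((s/r)^{2/3})$.

Consequently, $\sum_{z\in Z}\zeta_z$ satisfies the stated bounds and produces the prescribed jets up to errors of size $Cm(s/r)^{2/3}=CC_0^{-2/3}$. This is at most $1/2$ for large $C_0$. Repeat the construction for the errors and sum the resulting geometric series.
\end{proof}

\subsection{The Energy Estimate}

Put $s=\ell^{1/3}$ and $r=C_0m^{3/2}s$. Let $Z$ be a maximal subset of $V$ whose points are at mutual $D$-distance at least $r$. Then $D(\cdot,Z)\le r$ on $V$. Write $w=w_Z$, so that $0\le w\le1$. All suprema below are over $\Sd$.

\underline{\bf Step I: a lower bound from optimality.}
Let $q=K(\mu-\nu)$. Then $g(v)=\frac14q(v)+b^\top v$ for some $b\in\RR^d$. The two terms are the even and odd parts of $g$, so $\sup|q|\le4\ell$ and $|b|\le\ell$. Let $z_0$ be a unit vector parallel to $b$.

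By \eqref{eq:kkt}, the measure $\ell|\nu|-g\nu$ is nonnegative and has mass at most $\ell\eta$. Hence $\int wg\dd\nu\ge\ell\int w\dd|\nu|-\ell\eta$, and so
\begin{equation}\label{eq:low}
 \frac14\int wq\dd\nu\ge\ell\int w(v)\big(1-|z_0^\top v|\big)\dd|\nu|(v)-\ell\eta .
\end{equation}

\underline{\bf Step II: an upper bound from positivity.}
We have $\sup|q|\le4s^3$ and $\|\mu-\nu\|\le3$. By \eqref{eq:interp} with $h=s$, every jet of $q$ has size $O(1)$. After scaling by a constant, Lemma \ref{lem:jets} provides $\zeta$ such that $q_0=q+K\zeta$ has zero jets on $Z$. Also $\sup|q_0|\lesssim m\ell$.

Proposition \ref{prop:pos}, applied to $\rho=\mu-\nu+\zeta$, gives $\int wq_0\dd\nu\le\int wq_0\dd(\mu+\zeta)$. Therefore
\[
 \int wq\dd\nu\le\sup|q_0|\int w\dd(|\mu|+|\zeta|)+2\sup|wK\zeta| .
\]
By \eqref{eq:w}, $w\le r^{2\alpha}$ on the supports of $\mu$ and $\zeta$. By \eqref{eq:w} and the decay of $K\zeta$, we have $\sup|wK\zeta|\lesssim m\ell s^{2\alpha}$. Since $3\alpha\le1$,
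\begin{equation}\label{eq:up}
 \int wq\dd\nu\lesssim m^2\ell\,r^{2\alpha}\lesssim m^3\ell^{1+2\alpha/3}.
\end{equation}

Finally, \eqref{eq:w} and $D\le1$ give
\[
 w(v)\big(1-|z_0^\top v|\big)\ge\frac{D(v,Z)^{2\alpha}D(v,z_0)^2}{2m}\ge\frac{D(v,V\cup\{z_0\})^3}{2m}.
\]
Combining this with \eqref{eq:low} and \eqref{eq:up} proves the proposition. \qed

\section{Proof of Theorem \ref{thm:wd}}\label{app:wd}

Write $f=f_\mu$, where $\|\mu\|\le1$ and $\mu$ is supported on a nonempty set $V$ of at most $m$ points. We work on the event of Lemma \ref{lem:unif}, and we use $e_n^2\le\lambda^4$.

\underline{\bf Step I: passing to measures.}
Let $\nu=\sum_{j:\,u_j\ne0}a_j|u_j|\,\delta_{u_j/|u_j|}$. Then $f_\theta=f_\nu$ and $\|\nu\|\le\frac12\sum_j(a_j^2+|u_j|^2)$. Every finitely supported measure arises in this way with equality. So $\nu$ minimizes the convex functional
\[
 J_n(\nu')=Q_n(\nu'-\mu)+\lambda\|\nu'\|
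\]
over finitely supported measures, to within $\lambda^4$. Put $J(\nu')=\frac12\|f_{\nu'}-f\|_\gamma^2+\lambda\|\nu'\|$. Lemma \ref{lem:unif} gives $|J_n(\nu')-J(\nu')|\le C\lambda^4$ whenever $\|\nu'\|\le3$.

We claim that $\|\nu\|\le2$. Otherwise, the segment from $\mu$ to $\nu$ contains a point $\nu'$ with $\|\nu'\|=2$. Since $J_n(\mu)\le\lambda$, convexity gives $J_n(\nu')\le\lambda+\lambda^4$. But $J_n(\nu')\ge2\lambda-C\lambda^4$, which is a contradiction for small $\lambda_0$. It follows that
\begin{equation}\label{eq:approx}
 J(\nu)\le J(\nu')+C\lambda^4\qquad\text{for all finitely supported }\nu'\text{ with }\|\nu'\|\le3 .
\end{equation}
Taking $\nu'=\mu$ gives $\|f_\nu-f\|_\gamma\lesssim\sqrt\lambda$.

\underline{\bf Step II: the optimality conditions.}
Let $g$ be as in Proposition \ref{prop:loc}. Use \eqref{eq:approx} with $\nu'=\nu\pm\lambda^2\delta_v$ and with $\nu'=(1-\lambda^2)\nu$. Expanding the square and dividing by $\lambda^2$, we get
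\[
 |g(v)|\le\lambda+C_1\lambda^2\quad(v\in\Sd),\qquad\int g\dd\nu\ge\lambda\|\nu\|-C_1\lambda^2
\]
for an absolute constant $C_1$. So \eqref{eq:kkt} holds with $\ell=\lambda+C_1\lambda^2$ and $\eta=3C_1\lambda$. Proposition \ref{prop:loc} and H\"older's inequality yield
\[
 \Delta:=\int D\big(v,V\cup\{z_0\}\big)\dd|\nu|(v)\lesssim m^{4/3}\lambda^{2\alpha/9}.
\]
Also $\Delta\le2$.

\underline{\bf Step III: merging the neurons.}
Move each atom of $\nu$ to a nearest point of $\pm(V\cup\{z_0\})$, and call the result $\tilde\nu$. Since ReLU is $1$-Lipschitz,
\[
 \sup_{|x|\le1}|f_\nu(x)-f_{\tilde\nu}(x)|\le\sqrt2\Delta,\qquad\|f_\nu-f_{\tilde\nu}\|_\gamma\le\sqrt2\Delta .
\]
The network $F=f_{\tilde\nu}-f$ has at most $2m+2$ neurons, and its outer weights have $\ell^1$ norm at most $3$. Moreover, $\sqrt m\|F\|_\gamma\lesssim B:=m^{11/6}\lambda^{2\alpha/9}$.

Apply Proposition \ref{prop:gap} with $R=1$, $\Lambda_\sigma(k)\asymp k^{-3/4}$ and $k=1+\lceil B^{-4/5}\rceil$. If $B\le1$, this gives
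\[
 \sup_{|x|\le1}|F(x)|\lesssim k^{-1/2}+k^{3/4}B\lesssim B^{2/5}.
\]
If $B>1$, the bound by $B^{2/5}$ is trivial. Since $\Delta\lesssim\min(1,B)$, we conclude that
\[
 \sup_{|x|\le1}|f_\theta(x)-f(x)|\lesssim B^{2/5}\le m\lambda^{4\alpha/45}.
\]
By homogeneity, the theorem holds with $c=4\alpha/45$. \qed

\end{document}
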